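# Regularization and model predictive control for linear differential-algebraic inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear time-invariant differential-algebraic equations, possibly singular and of any index, with polyhedral constraints that may be active at the set point. Such inequalities can imply equations that are visible neither in the matrix pencil nor on any finite horizon. We give a finite algorithm that finds them. It produces a stabilizable ordinary differential equation with the same convergent admissible trajectories, and one trajectory that satisfies all remaining constraints strictly. No controllability, invertibility or interior point assumption is needed. In particular, the algorithm determines the affine hulls of the stabilizable set and of the viability kernel, although these sets need not be semialgebraic.

For positive definite costs and a controller that also sets the free variables, we obtain a model predictive control scheme whose feasible set has the largest possible dimension. The closed loop converges, with a stability estimate that is uniform on polytopes of feasible initial values. If slowly decaying modes satisfy the remaining active constraints strictly, long horizons cover every compact subset of the relative interior of the exponentially stabilizable set. In general, no semialgebraic terminal region achieves this.

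## 1. Introduction

Models based on differential-algebraic equations (DAEs) usually come with inequalities: concentrations, diode currents and cable tensions cannot be negative. These inequalities are often active at the desired operating point.

Ilchmann, Witschel and Worthmann (2022) design model predictive control (MPC) for singular DAEs in three steps. They regularize the DAE to an ordinary differential equation (ODE), construct terminal ingredients for the ODE, and transfer these back. Their construction requires a stabilizable ODE and a set point in the interior of the constraints.

If constraints are active at the set point, the first step is already incomplete. The dynamics and the inequalities together may confine all admissible trajectories to a subspace. Regularization of the pencil (Berger & Van Dooren, 2015; Petreczky & Zhuk, 2017) does not detect this subspace. Nor can it be found by first computing the set of admissible initial values: membership in that set contains the nonnegativity problem for exponential polynomials (Bell et al., 2010).

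MPC with active steady-state constraints has been treated by Rao and Rawlings (1999) and, for input constraints, by Pannocchia, Wright and Rawlings (2003). Spectral tests for systems with conic constraints go back to Brammer (1972) and Aubin, Frankowska and Olech (1986). Heemels and Camlibel (2007) allow state constraints for right-invertible systems, and Eising and Camlibel (2021) allow them in discrete time under a domain condition. These tests decide whether *all* feasible states are controllable or stabilizable. The design of a terminal region requires different information, namely the subspace spanned by those states that can be stabilized. We know of no earlier method that determines it in general.

We prove the following for arbitrary linear time-invariant DAEs with polyhedral constraints.

- If the set point is feasible, a finite sequence of linear programs in one real parameter reduces the system to a stabilizable and strictly feasible ODE (Theorem 1).
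- The same method decides whether the viability kernel is empty and gives its affine hull (Theorem 2). One such program decides whether an initial value admits a local solution (Proposition 10).
- The reduction yields a terminal region of maximal dimension, described by second-order cone constraints. For positive definite costs, the MPC closed loop converges and is stable relative to every polytope of feasible initial values (Theorem 11).
- Under a condition on slow modes, long horizons exhaust the relative interior of the exponentially stabilizable set (Theorem 12). Some condition is unavoidable (Proposition 13).

The approach is a dynamic counterpart of facial reduction (Borwein & Wolkowicz, 1981). Its analytic core, Lemma 5, is a variant for underdetermined equations of Landau's theorem on Laplace transforms of nonnegative functions (Widder, 1941). For uncontrolled systems in discrete time, the decisive role of real eigenvalues was observed by Tiwari (2004). Linear programming over rational functions is due to Jeroslow (1973), and Heemels, Schumacher and Weiland (1999) used sign conditions at \(s=\infty\) to construct local solutions of complementarity systems. Shift-invariant function spaces appear in MPC in Muehlebach and D'Andrea (2016), and conic bounds on amplitudes in Krupa, Limon and Alamo (2022).

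Section 2 states the problem and the MPC scheme. Section 3 contains the regularization and the terminal ingredients. The closed loop is analysed in Section 4, and Section 5 gives examples.

**Notation.** Vector inequalities are componentwise. \(H_J\) consists of the rows of \(H\) with index in \(J\). We write \(D=\mathrm d/\mathrm dt\), \(\delta_0\) for the Dirac distribution, and \(\hat f\) for the Laplace transform. A *Bohl function* is a finite sum \(\sum c_{\lambda k}\,t^ke^{\lambda t}/k!\) with *exponents* \(\lambda\in\mathbb C\). A statement holds *on \(\sigma^+\)* (*on \(\sigma^-\)*) if it holds for all real \(s>\sigma\) (\(s<\sigma\)) close enough to \(\sigma\). It holds on \(\infty^-\) if it holds for all large \(s\).

## 2. Problem formulation: MPC for constrained DAEs

Let \(E,A\in\mathbb R^{\ell\times n}\), \(B\in\mathbb R^{\ell\times m}\), \([F,G]\in\mathbb R^{p\times(n+m)}\) and \(h\in\mathbb R^p\). The system is
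\[
\tfrac{\mathrm d}{\mathrm dt}(Ex)=Ax+Bu,\qquad Fx+Gu\le h. \tag{1}
\]
Put \(q=n+m\) and
\[
w=(x,u),\qquad P(s)=[sE-A,\,-B],\qquad H=-[F,G].
\]
A *solution* is a function \(w\in\mathcal L^1_{\rm loc}(\mathbb R_{\ge0},\mathbb R^q)\) whose *state* \(z=Ex\) is locally absolutely continuous and which satisfies the DAE almost everywhere. Its *initial value* is \(z(0)\), and its *slack* is \(y=h+Hw\).

A solution is *admissible* if \(y\ge0\) almost everywhere. It is *convergent* if
\[
\lim_{s\downarrow0}\ s\int_0^\infty e^{-st}\|w(t)\|\,\mathrm dt=0. \tag{2}
\]
This weak requirement holds, for example, if \(w\in\mathcal L^2\) or \(w(t)\to0\).

We use three convex sets \(\mathcal V\supseteq\mathcal S\supseteq\mathcal S_{\exp}\):

- The *viability kernel* \(\mathcal V\) consists of the initial values of admissible solutions.
- The *stabilizable set* \(\mathcal S\) consists of those of convergent admissible solutions.
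- The *exponentially stabilizable set* \(\mathcal S_{\exp}\) consists of those of admissible solutions with \(e^{\varepsilon t}w\in\mathcal L^2\) for some \(\varepsilon>0\).

Except in Theorem 2 and Proposition 10, the origin is assumed feasible, that is, \(h\ge0\). The *active* constraints are those in \(J^0=\{j\mid h_j=0\}\).

### 2.1. Inequalities imply hidden equations

For \(\vartheta=\pm1\), consider
\[
\dot x_1=-x_1+\vartheta x_2,\qquad \dot x_2=-x_2-\vartheta u,\qquad x_1,x_2,u\ge0. \tag{3}
\]
Without the constraints, both systems are controllable. On every finite horizon, their feasible initial values have interior points. They also have the same admissible solutions of the form \(e^{st}g\), namely the nonnegative multiples of \(e^{-t}(1,0,0)\).

For \(\vartheta=1\), the input \(u=0\) shows that \(\mathcal S\) is the whole quadrant. For \(\vartheta=-1\), the function \(e^tx_2\) is nonnegative and nondecreasing, and \(D(e^tx_1)=-e^tx_2\). So \(x_1\ge0\) forces \(x_2=u=0\), and \(\mathcal S\) is a half-line. Thus an ODE with inequalities may conceal an overdetermined DAE.

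A hidden equation need not be one of the constraints. The system \(\dot x_1=-x_1\), \(\dot x_2=-2x_2\), \(|x_1|\le x_2\) implies \(x_1=0\), although both inequalities can hold strictly.

### 2.2. Model predictive control

Let \(S=S^\top\) be positive definite and \(\beta\ge0\). Define
\[
\mathcal J_T(w)=\int_0^Te^{2\beta t}\,w(t)^\top Sw(t)\,\mathrm dt .
\]
The usual cost has \(\beta=0\). A positive \(\beta\) prescribes a decay rate (Anderson & Moore, 1969).

**MPC algorithm.** Given \(T>\delta>0\), a terminal region \(\mathbb X_{\rm f}\) and a terminal cost \(V_{\rm f}\), repeat for \(k=0,1,\dots\):

1. Measure \(z(k\delta)\).
2. Minimize \(\mathcal J_T(\bar w)+e^{2\beta T}V_{\rm f}(\bar z(T))\) over the admissible square integrable solutions \(\bar w\) on \([0,T]\) with \(\bar z(0)=z(k\delta)\) and \(\bar z(T)\in\mathbb X_{\rm f}\).
3. Apply the minimizer for \(\delta\) time units.

As in Ilchmann et al. (2022), the last step sets the free components of \(x\) as well as \(u\). We denote the set of feasible initial values by \(\mathbb X_T\) and the optimal value by \(V_T\).

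## 3. Construction of terminal ingredients

The main result is the following regularization.

**Theorem 1.** *Consider (1) with \(h\ge0\). A finite construction yields a set \(J^*\subseteq J^0\), a stabilizable pair \((\widehat A,\widehat B)\), an injective matrix \(X\), and a finite-dimensional shift-invariant space \(\mathfrak M\) of exponentially decaying Bohl solutions with the following properties. Here \(\mathcal Z\) denotes the space of initial values of \(\mathfrak M\).*

*(i) If \(\dot\xi=\widehat A\xi+\widehat Bv\), then \(w=X(\xi,v)\) is a solution with \(H_{J^*}w=0\). Its state depends only on \(\xi\), through an isomorphism onto \(\mathcal Z\).*

*(ii) Every convergent admissible solution, and every element of \(\mathfrak M\), has this form.*

*(iii) Some \(w^*\in\mathfrak M\) with real exponents has slack \(y_j^*(t)>0\) for all \(t\ge0\) and \(j\notin J^*\). All elements of \(\mathfrak M\) near \(w^*\) are admissible.*

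*(iv) \(\operatorname{span}\mathcal S=\operatorname{span}\mathcal S_{\exp}=\mathcal Z\). The set \(J^*\) consists exactly of the constraints that hold with equality along all convergent admissible solutions.*

There is a counterpart that does not refer to a set point.

**Theorem 2.** *Let \(h\in\mathbb R^p\) be arbitrary. Then \(\mathcal V\ne\emptyset\) if, and only if, there is an admissible Bohl solution with real exponents. A finite construction decides this and yields the affine hull of \(\mathcal V\).*

Both theorems are proved in Section 3.4. The constructions use only linear algebra and the zeros and signs of univariate polynomials. For rational data they can therefore be carried out exactly in algebraic numbers. We do not claim polynomial running time.

### 3.1. Three lemmas

Consider the linear program
\[
\max\{c^\top r\mid M(s)r\le b(s)\}, \tag{4}
\]
where \(M\) and \(b\) have entries in \(\mathbb R(s)\). Equations are written as two inequalities, and \(c=0\) covers feasibility problems. A *basic solution* has the form \(r_K=M_{IK}(s)^{-1}b_I(s)\) for a square submatrix \(M_{IK}\), with all other entries zero.

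**Lemma 3** (cf. Jeroslow, 1973). *If the maximum in (4) is attained along a sequence \(s_k\downarrow\sigma\), then one basic solution is optimal on \(\sigma^+\). The same holds for \(\sigma^-\) and \(\infty^-\).*

*Proof.* For each \(k\) there is an optimal basis \((I,K)\). This means that \(M_{IK}\) is invertible, the basic solution is feasible, and \(d^\top=c_K^\top M_{IK}^{-1}\) satisfies \(d\ge0\) and \(d^\top M_I=c^\top\). Some basis occurs for infinitely many \(k\). The listed conditions are sign conditions on rational functions, so they hold on \(\sigma^+\). They imply optimality by weak duality. ∎

The next lemma transforms some components of a solution without any growth assumption on the others. Functions are extended by zero to \(t<0\).

**Lemma 4.** *Let \(w\) be a solution with initial value \(z^0\), and let \(J\subseteq J^0\), so that \(y_J=H_Jw\).*

*(i) If polynomial vectors \(\pi,\mu\) satisfy \(\pi^\top P=\mu^\top H_J\), then \(\mu(D)^\top y_J=\pi(D)^\top z^0\,\delta_0\).*

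*(ii) Suppose that \(\hat y_J\) converges absolutely for \(\operatorname{Re}s>\sigma\). For all but finitely many such \(s\), the system \(P(s)r=z^0\), \(H_Jr=\hat y_J(s)\) is solvable. For real \(s\), it has a real solution.*

*Proof.* For (i), apply \(\pi(D)^\top\) to \(P(D)w=z^0\delta_0\).

For (ii), choose a polynomial basis of the left kernel of \(\left[\begin{smallmatrix}P\\H_J\end{smallmatrix}\right]\) over \(\mathbb R(s)\). At all but finitely many \(s\in\mathbb C\), it evaluates to a basis of the left kernel. By (i), each basis vector annihilates \((z^0,\hat y_J(s))\). ∎

The third lemma shows that one scalar differential equation can force all components of a nonnegative function to decay.

**Lemma 5.** *Let \(y\ge0\) be locally integrable on \(\mathbb R_{\ge0}\) and satisfy \(\mu(D)^\top y=b(D)\delta_0\), where \(\mu\) is a polynomial vector and \(b\) is a polynomial. Let \(\mu(s)>0\) on \((\sigma',\sigma)\), where \(-\infty\le\sigma'<\sigma\le\infty\). If \(\sigma<\infty\), assume that \(\hat y(s)\) is finite for \(s>\sigma\) and that*
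\[
(s-\sigma)\hat y(s)\to0\qquad\text{as } s\downarrow\sigma. \tag{5}
\]
*Then \(\hat y(s)\) is finite for all \(s>\sigma'\). If \(\sigma'=-\infty\), then \(y=0\).*

*Proof.* Let \(\alpha\) be the infimum of the real \(s\) for which \(\hat y(s)\) is finite. Then
\[
\mu(s)^\top\hat y(s)=b(s)\qquad(s>\alpha). \tag{6}
\]

*Step 1: \(\alpha<\sigma\) if \(\sigma\) is finite.* Put \(\theta=\sigma-s\) and write \(\mu_j(\sigma-\theta)=\theta^{d_j}m_j(\theta)\) with \(m_j(0)>0\). For \(\theta<0\), set \(Y_j(\theta)=\theta^{d_j}\hat y_j(\sigma-\theta)\). Then (6) becomes
\[
\sum_jm_j(\theta)Y_j(\theta)=b(\sigma-\theta). \tag{7}
\]
Define \(a_{jk}=0\) for \(k<d_j\), and
\[
a_{j,d_j+l}=\int_0^\infty\frac{t^l}{l!}\,e^{-\sigma t}y_j(t)\,\mathrm dt\in[0,\infty]\qquad(l\ge0).
\]
We show by induction on \(k\) that all \(a_{jk}\) are finite. Assume this for the indices below \(k\), and put
\[
R_{jk}(\theta)=\theta^{-k}\Big(Y_j(\theta)-\sum_{i<k}a_{ji}\theta^i\Big).
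\]
Then \(R_{jk}(\theta)\to a_{jk}\) as \(\theta\uparrow0\). For \(k<d_j\), this follows from (5). For \(k=d_j+l\), it follows by monotone convergence: the factor multiplying \(e^{-\sigma t}y_j(t)\) in the integral is \(e^{\theta t}\) if \(l=0\), and
\[
\theta^{-l}\Big(e^{\theta t}-\sum_{i<l}\frac{(\theta t)^i}{i!}\Big)=\int_0^t\frac{(t-\tau)^{l-1}}{(l-1)!}e^{\theta\tau}\,\mathrm d\tau
\]
if \(l\ge1\). In both cases it increases to \(t^l/l!\).

By (7), \(L_k=\sum_jm_jR_{jk}\) is a Laurent polynomial, and \(L_0\) is a polynomial. For \(k\ge1\), we have \(\theta R_{jk}=R_{j,k-1}-a_{j,k-1}\to0\). Hence \(\theta L_k\to0\), so \(L_k\) has no pole at zero. Its limit \(\sum_jm_j(0)a_{jk}\) is therefore finite. Since all \(m_j(0)>0\), the induction is complete.

Thus \(Y_j\) has the asymptotic expansion \(\sum_ka_{jk}\theta^k\). Put \(a_k=\sum_ja_{jk}\) and compare coefficients in (7). For all large \(k\), this gives
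\[
a_k\le C(a_{k-1}+\dots+a_{k-N})
\]
with \(C\) and \(N\) independent of \(k\). So \(a_k\) grows at most geometrically. By Tonelli's theorem, \(\hat y_j(\sigma-\theta)=\sum_la_{j,d_j+l}\theta^l\) is finite for small \(\theta>0\).

*Step 2: \(\alpha<\sigma\) if \(\sigma=\infty\).* Choose \(s\) so large that \(\mu(s)>0\) and all derivatives of \(\mu\) at \(s\) are nonnegative. Let \(N>\max(\deg\mu,\deg b)\) and \(\varphi(t)=(1-t/\tau)_+^N\). Since \((-D)^i\varphi\ge0\) for \(i<N\),
\[
\mu(-D)(e^{-st}\varphi)=e^{-st}\sum_i\frac{\mu^{(i)}(s)}{i!}(-D)^i\varphi\ \ge\ e^{-st}\varphi\,\mu(s).
\]
Testing the equation with \(e^{-st}\varphi\) yields
\[
\int_0^\tau e^{-st}\varphi\,\mu(s)^\top y\,\mathrm dt\le\big(b(-D)(e^{-st}\varphi)\big)(0).
\]
The right-hand side tends to \(b(s)\) as \(\tau\to\infty\). Hence \(\hat y(s)\) is finite.

*Step 3.* Suppose that \(\sigma'<\alpha\). Then \(\mu(\alpha)>0\), and (6) shows that \(\hat y(s)\) stays bounded as \(s\downarrow\alpha\). Step 1, applied at \(\alpha\), contradicts the definition of \(\alpha\). So \(\alpha\le\sigma'\).

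If \(\sigma'=-\infty\), then (6) bounds \(\hat y(s)\) by a polynomial as \(s\to-\infty\). A nonzero component would satisfy \(\hat y_j(s)\ge ce^{\tau|s|}\) for some \(c,\tau>0\). Hence \(y=0\). ∎

### 3.2. Detection of the hidden equations

We treat two cases together:

- \(\rho=0\) and \(h\ge0\), with \(\mathfrak A\) the set of convergent admissible solutions;
- \(\rho=\infty\) and \(h=0\), with \(\mathfrak A\) the set of all admissible solutions.

The algorithm moves along the real axis from \(\rho\) towards \(-\infty\). It removes a constraint as soon as that constraint can be given positive slack. Solutions found later decay faster, so this slack eventually absorbs any violation they cause.

**Regularization algorithm.** Set \(i=0\), \(\rho_0=\rho\) and \(J=J^0\).

**Step 1.** Let \(J'\) be the set of \(j\in J\) for which
\[
P(s)r=0,\qquad H_Jr\ge0,\qquad H_jr\ge1 \tag{8}
\]
is solvable on \(\rho_i^-\). Choose a basic solution for each \(j\in J'\), and let \(g_i(s)\) be their sum. Set \((\sigma_j,\kappa_j)=(\rho_i,0)\) for \(j\in J'\), and remove \(J'\) from \(J\). Stop if \(J=\emptyset\).

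**Step 2.** Choose a basic solution on \(\rho_i^-\) of
\[
\pi^\top P(s)=\mu^\top H_J,\qquad\mu_j\ge1\quad(j\in J). \tag{9}
\]
Multiply it by the square of the basis determinant, so that \(\pi\) and \(\mu\) become polynomial. Stop if no component of \(\mu\) has a real zero below \(\rho_i\). Otherwise, let \(\rho_{i+1}\) be the largest such zero and increase \(i\) by one.

**Step 3.** For each \(j\in J\), choose an optimal basic solution \(r_j(s)\) on \(\rho_i^+\) of
\[
\max\{H_jr\mid\|P(s)r\|_\infty\le1,\ H_Jr\ge0\}. \tag{10}
\]
Let \(J_i\) be the set of \(j\in J\) for which \(H_jr_j\) has a pole at \(\rho_i\). For these \(j\), keep \(r_j\), set \(\sigma_j=\rho_i\), and let \(\kappa_j\) be the order of the pole. Remove \(J_i\) from \(J\) and go to Step 1.

On termination, put \(J^*=J\), and \(\sigma_j=-\infty\) for \(j\in J^*\). The visited rates are \(\rho_0>\dots>\rho_N\).

**Lemma 6.** *The algorithm is well defined and terminates. In Step 1, \(H_jg_i\ge1\) on \(\rho_i^-\) for \(j\in J'\), and \(H_jg_i=0\) for \(j\in J\setminus J'\). In Step 3, all poles of \(r_j\) have order at most \(q\).*

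*Proof.* Let \(\tilde J=J\setminus J'\) in Step 1. For \(j\in\tilde J\), Lemma 3 shows that (8) is unsolvable on \(\rho_i^-\). So, on \(\rho_i^-\), the conditions \(P(s)r=0\) and \(H_Jr\ge0\) imply \(H_{\tilde J}r=0\). The assertions on \(g_i\) follow.

Now suppose only that \(P(s)r=0\) and \(H_{\tilde J}r\ge0\). Adding a large multiple of \(g_i(s)\) gives \(H_Jr\ge0\) and leaves \(H_{\tilde J}r\) unchanged. Hence \(H_{\tilde J}r=0\) again. By Stiemke's theorem of the alternative, some \(\mu>0\) is orthogonal to \(H_{\tilde J}\ker P(s)\). Thus (9) is solvable, and Lemma 3 provides a basic solution.

In Step 3, the polynomial vector \(\mu\) from the preceding Step 2 is positive on \((\rho_i,\rho_{i-1})\). The point \(r=0\) is feasible for (10), and every feasible point satisfies \(\mu^\top H_Jr=\pi^\top Pr\le\|\pi\|_1\). So the maximum is attained and Lemma 3 applies. A basis determinant of (10) has degree at most \(q\), which bounds the pole orders.

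There are only finitely many sets \(J\) and bases of (9). The strictly decreasing numbers \(\rho_i\) therefore belong to a finite set. ∎

The rates found by the algorithm restrict every admissible solution, however irregular it is.

**Proposition 7.** *Let \(w\in\mathfrak A\). Then \(y_{J^*}=0\). If \(j\in J^0\setminus J^*\) and \(\sigma_j<\rho\), then \(\hat y_j(s)\) is finite for \(s>\sigma_j\), and*
\[
\hat y_j(s)=O\big((s-\sigma_j)^{-\kappa_j}\big)\qquad\text{as }s\downarrow\sigma_j. \tag{11}
\]

*Proof.* We claim that, whenever Step 1 is entered with \(\rho_i\) finite, \(\hat y_J(s)\) is finite for \(s>\rho_i\) and satisfies (5) at \(\sigma=\rho_i\). For \(\rho_0=0\), this follows from (2). For \(\rho_0=\infty\), nothing is required.

Assume the claim for \(i\), and let \(J\) be the set that remains after Step 1. Apply Lemmas 4(i) and 5 with the polynomials from Step 2. If the algorithm stops there, they give \(y_J=0\). Otherwise, they show that \(\hat y_J(s)\) is finite for \(s>\rho_{i+1}\).

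In the latter case, Lemma 4(ii) gives, on \(\rho_{i+1}^+\), a vector \(r\) with \(P(s)r=z(0)\) and \(H_Jr=\hat y_J(s)\ge0\). After division by \(1+\|z(0)\|_\infty\), it is feasible for (10). Hence
\[
\hat y_j(s)\le(1+\|z(0)\|_\infty)\,H_jr_j(s)\qquad(j\in J).
\]
This proves (11) for the constraints removed in Step 3. For the others, \(\hat y_j\) is bounded on \(\rho_{i+1}^+\). This proves the claim for \(i+1\), and also (11) for the constraints removed in the next Step 1. ∎

### 3.3. The terminal region

We append the equations \(H_{J^*}w=0\) to the DAE. By the Kronecker form (see Berger & Trenn, 2012), there are real invertible matrices \(U,W\) with
\[
U\begin{bmatrix}P(s)\\H_{J^*}\end{bmatrix}W=\operatorname{diag}\big([sI-A_{\rm c},\,-B_{\rm c}],\ sI-\Lambda,\ P_0(s)\big). \tag{12}
\]
Here \((A_{\rm c},B_{\rm c})\) is controllable, and \(P_0(\lambda)\) has full column rank for every \(\lambda\in\mathbb C\). In particular, \(P_0\) has a polynomial left inverse. The solutions with \(H_{J^*}w=0\) are therefore exactly
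\[
w=W(\chi,v,\zeta,0),\qquad\dot\chi=A_{\rm c}\chi+B_{\rm c}v,\qquad\dot\zeta=\Lambda\zeta. \tag{13}
\]
Their states satisfy \(U(z,0)=(\chi,\zeta,0)\).

Put \(\rho_{N+1}=-\infty\). For \(i=0,\dots,N\), choose \(s_i\in(\rho_{i+1},\rho_i)\) such that \(g_i\) is defined and has the properties in Lemma 6 on \([s_i,\rho_i)\), and no eigenvalue of \(\Lambda\) has its real part in this interval. Set
\[
\Omega=\{s_0,\dots,s_N,\ s_N-1,\ \rho_1,\dots,\rho_N\}\cup\{\lambda\in\operatorname{spec}\Lambda\mid\operatorname{Re}\lambda<\rho\}.
\]
All elements of \(\Omega\) have real part at most \(s_0\). To each constraint \(j\notin J^*\), assign a leading order \(t^{k_j}e^{\alpha_jt}\) by
\[
(\alpha_j,k_j)=\begin{cases}(s_i,0)&\text{if }j\text{ was removed in Step 1 at }\rho_i,\\(\rho_i,\kappa_j-1)&\text{if }j\text{ was removed in Step 3 at }\rho_i,\\(0,0)&\text{if }h_j>0.\end{cases}
\]
For a Bohl solution, write \(y_j(t)=\sum c_{j\lambda k}\,t^ke^{\lambda t}/k!\).

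Let \(\mathfrak M\) be the space of real Bohl solutions with exponents in \(\Omega\) and powers \(k<3q\) such that \(H_{J^*}w=0\) and, for \(j\in J^0\setminus J^*\),
\[
c_{j\lambda k}=0\quad\text{if }\operatorname{Re}\lambda>\alpha_j,\quad\text{or if }\operatorname{Re}\lambda=\alpha_j\text{ and }k>k_j. \tag{14}
\]
This space is shift-invariant and is defined by finitely many linear equations. For \(w\in\mathfrak M\) and \(j\notin J^*\), put
\[
M_{jk}(w)=c_{j\alpha_jk}-\sum_{\substack{\operatorname{Re}\lambda=\alpha_j\\\lambda\ne\alpha_j}}|c_{j\lambda k}|,\qquad
R_j(w)=\sum_{\operatorname{Re}\lambda<\alpha_j}\ \sum_k\frac{|c_{j\lambda k}|}{(\alpha_j-\operatorname{Re}\lambda)^k}.
\]
Define
\[
\Xi=\{w\in\mathfrak M\mid M_{j0}(w)\ge R_j(w)\text{ and }M_{jk}(w)\ge0\text{ for }1\le k\le k_j,\ j\notin J^*\}. \tag{15}
\]
This is a closed convex set that contains zero and is representable by second-order cone constraints.

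**Lemma 8.** *The set \(\Xi\) is invariant under forward shifts, and its elements are admissible. It contains a solution \(w^*\) with real exponents that satisfies all inequalities in (15) strictly. Moreover, \(y_j^*(t)>0\) for all \(t\ge0\) and \(j\notin J^*\).*

*Proof.* The shift \(w_\tau=w(\cdot+\tau)\) has the coefficients \(e^{\lambda\tau}\sum_{l\ge0}c_{j\lambda,k+l}\,\tau^l/l!\). For \(w\in\Xi\) and \(\tau\ge0\), the triangle inequality gives
\[
M_{jk}(w_\tau)\ge e^{\alpha_j\tau}\sum_{l=0}^{k_j-k}M_{j,k+l}(w)\frac{\tau^l}{l!}\ge e^{\alpha_j\tau}M_{jk}(w).
\]
Using \(\sum_{l\le k}(\gamma\tau)^l/l!\le e^{\gamma\tau}\) with \(\gamma=\alpha_j-\operatorname{Re}\lambda\), we also get \(R_j(w_\tau)\le e^{\alpha_j\tau}R_j(w)\). Hence \(w_\tau\in\Xi\), and
\[
y_j(\tau)\ge M_{j0}(w_\tau)-R_j(w_\tau)\ge e^{\alpha_j\tau}\big(M_{j0}(w)-R_j(w)\big)\ge0. \tag{16}
\]

Now consider
\[
w^\circ(t)=\sum_{i=0}^Ne^{s_it}g_i(s_i)+\sum_{i=1}^N\sum_{j\in J_i}\operatorname*{Res}_{s=\rho_i}e^{st}r_j(s). \tag{17}
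\]
Each term is a solution, because \(P(s_i)g_i(s_i)=0\) and \(Pr_j\) has no pole at \(\rho_i\). The exponents \(s_0>\rho_1>s_1>\dots\) decrease in the order in which the algorithm produces the terms.

Fix \(j\in J^0\). A step after which \(j\) is still in \(J\) contributes nothing to \(H_jw^\circ\). For Step 1, this is Lemma 6. For Step 3, it follows from
\[
0\le H_jr_{j'}\le H_jr_j\quad\text{on }\rho_i^+\qquad(j'\in J), \tag{18}
\]
since \(H_jr_j\) has no pole. In particular, \(H_{J^*}w^\circ=0\).

The step that removes \(j\) contributes a positive multiple of \(t^{k_j}e^{\alpha_jt}\), plus lower powers. This follows again from Lemma 6 or from (18). Later steps contribute only smaller exponents.

Thus \(w^\circ\in\mathfrak M\), and its coefficient \(c_{j\alpha_jk_j}\) is positive for every \(j\notin J^*\). For an inactive constraint, this coefficient is \(h_j\). Since all exponents are real, \(e^{-\alpha_j\tau}M_{jk}(w^\circ_\tau)\) is a polynomial in \(\tau\) with positive leading coefficient, while \(e^{-\alpha_j\tau}R_j(w_\tau^\circ)\to0\). So \(w^*=w_\tau^\circ\) satisfies (15) strictly for large \(\tau\). The last assertion follows from (16). ∎

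For \(\rho=0\), the terminal ingredients are
\[
\mathbb X_{\rm f}=\{z(0)\mid w\in\Xi\},\qquad V_{\rm f}(z^0)=\min\{\mathcal J_\infty(w)\mid w\in\Xi,\ z(0)=z^0\}, \tag{19}
\]
where \(0\le\beta<|s_0|\). The minimum exists because \(\mathcal J_\infty\) is a positive definite quadratic form on \(\mathfrak M\).

### 3.4. Proof of Theorems 1 and 2

It remains to show that the finite-dimensional space \(\mathfrak M\) misses no initial value.

**Proposition 9.** *Every \(w\in\mathfrak A\) has the same initial value as some element of \(\mathfrak M\).*

*Proof.* Let \(z^0\) be the initial value of \(w\). By Proposition 7, \(w\) has the form (13).

Choose \(K_{\rm c}\) so that \(s_N-1\) is the only eigenvalue of \(A_{\rm c}+B_{\rm c}K_{\rm c}\). The solutions (13) with \(\zeta=0\) and \(v=K_{\rm c}\chi\) belong to \(\mathfrak M\), and their \(\chi(0)\) is arbitrary. So it suffices to find an element of \(\mathfrak M\) with the given \(\zeta(0)\).

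Write \(\zeta(0)=\sum_\lambda\zeta_\lambda\), where
\[
\zeta_\lambda=\operatorname*{Res}_{s=\lambda}\,(sI-\Lambda)^{-1}\zeta(0).
\]
If \(\rho=0\), then (2) shows that \(\hat\zeta\) is analytic for \(\operatorname{Re}s>0\), and that \(\varepsilon\hat\zeta(\varepsilon+\mathrm i\omega)\to0\) as \(\varepsilon\downarrow0\) for every real \(\omega\). So \(\hat\zeta\) has no pole with \(\operatorname{Re}s\ge0\). In both cases, therefore, only eigenvalues with \(\operatorname{Re}\lambda<\rho\) contribute.

Fix such an eigenvalue. Put \(\sigma=\operatorname{Re}\lambda\) and \(J=\{j\in J^0\mid\sigma_j\le\sigma\}\). For \(j\in J\setminus J^*\), let \(\nu_j=\kappa_j\) if \(\sigma_j=\sigma\), and \(\nu_j=0\) otherwise. Since \(y_j\ge0\), Proposition 7 gives
\[
|\hat y_j(\lambda+\varepsilon)|\le\hat y_j(\sigma+\varepsilon)\le C\varepsilon^{-\nu_j}
\]
for small \(\varepsilon>0\). By Lemma 4(ii), the system
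\[
P(\lambda+\varepsilon)r=z^0,\qquad H_{J^*}r=0,\qquad
|\operatorname{Re}H_jr|,\ |\operatorname{Im}H_jr|\le C\varepsilon^{-\nu_j}\quad(j\in J\setminus J^*)
\]
is solvable for all small \(\varepsilon>0\).

This is a real linear feasibility problem in \(2q\) unknowns, and its matrix is affine in \(\varepsilon\). By Lemma 3, it has a basic solution on \(0^+\). Substituting \(s=\lambda+\varepsilon\), we obtain \(r\in\mathbb C(s)^q\) with \(Pr=z^0\) and \(H_{J^*}r=0\) identically. At \(\lambda\), the pole order of \(H_jr\) is at most \(\nu_j\). By Cramer's rule, that of \(r\) is at most \(2q+\max\nu_j\le3q\).

Consequently,
\[
w_\lambda(t)=\operatorname*{Res}_{s=\lambda}e^{st}r(s)
\]
is a complex solution with \(H_{J^*}w_\lambda=0\), exponent \(\lambda\), and powers below \(3q\). It satisfies (14) for each \(j\in J^0\setminus J^*\):

- If \(\sigma_j>\sigma\), then \(\alpha_j>\sigma\) by the choice of the \(s_i\).
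- If \(\sigma_j\le\sigma\) and \(\nu_j=0\), then \(H_jw_\lambda=0\).
- Otherwise, \(\alpha_j=\sigma\), and the powers in \(H_jw_\lambda\) are at most \(\kappa_j-1=k_j\).

By (12), the \(\zeta\)-component of \(W^{-1}r\) is \((sI-\Lambda)^{-1}\zeta(0)\). So the \(\zeta\)-component of \(w_\lambda\) starts at \(\zeta_\lambda\). Hence \(\operatorname{Re}\sum_\lambda w_\lambda\in\mathfrak M\) has the required \(\zeta(0)\). ∎

*Proof of Theorem 1.* Take \(\rho=0\), so that all elements of \(\mathfrak M\) decay exponentially. Let \(\mathcal U=\{\zeta(0)\mid w\in\mathfrak M\}\). Since \(\mathfrak M\) is shift-invariant, \(\mathcal U\) is \(\Lambda\)-invariant, and \(\Lambda|_{\mathcal U}\) is Hurwitz. By the beginning of the preceding proof, the pairs \((\chi(0),\zeta(0))\) arising from \(\mathfrak M\) are exactly those with \(\zeta(0)\in\mathcal U\).

Restrict (13) to \(\zeta\in\mathcal U\), and put \(\xi=(\chi,\zeta)\). This defines \(X\) and a stabilizable pair \((\widehat A,\widehat B)\) with property (i). Propositions 7 and 9 give (ii), and Lemma 8 gives (iii). By (ii), \(\mathcal S\subseteq\mathcal Z\). By (iii), \(\mathcal S_{\exp}\) contains a nonempty open subset of \(\mathcal Z\), and no constraint outside \(J^*\) is always tight. This proves (iv). ∎

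*Proof of Theorem 2.* Add a scalar variable \(c\) with \(\dot c=0\), and impose the constraints \(Hw+hc\ge0\) and \(c\ge0\). Let \(\mathcal K\) be the viability kernel of this homogeneous system. Then \(\mathcal V=\{z\mid(z,1)\in\mathcal K\}\).

Apply the construction with \(\rho=\infty\), and let \(\mathcal Z\) be the space of initial values of \(\mathfrak M\). Lemma 8 and Proposition 9 give \(\mathcal Z=\operatorname{span}\mathcal K\).

If the constraint \(c\ge0\) belongs to \(J^*\), then \(\mathcal V=\emptyset\) by Proposition 7. Otherwise, \(w^*\) has \(c>0\), and rescaling gives an admissible Bohl solution of (1) with real exponents. Its initial value is interior to \(\mathcal K\) in \(\mathcal Z\). Hence \(\operatorname{aff}\mathcal V=\{z\mid(z,1)\in\mathcal Z\}\). ∎

### 3.5. Consistent initial values

For solvability on a short interval, the set of initial values itself can be determined.

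**Proposition 10.** *Let \(h\in\mathbb R^p\) be arbitrary. For \(z^0\in\mathbb R^\ell\), the following are equivalent.*

*(i) On some interval \([0,\tau]\), \(\tau>0\), there is an admissible integrable solution with initial value \(z^0\).*

*(ii) The program \(\min\{\|r\|_\infty\mid P(s)r=z^0,\ Hr+h/s\ge0\}\) is feasible on \(\infty^-\), and its value tends to zero as \(s\to\infty\).*

*(iii) Statement (i) holds with a Bohl solution.*

*Proof.* Assume (i) and fix \(\varepsilon>0\). Minimize \(d\) subject to
\[
\|r\|_\infty\le\varepsilon,\qquad\|P(s)r-z^0\|_\infty\le d,\qquad H_jr+h_j/s\ge-d\quad\text{for all }j.
\]
The choice \(r=\int_0^\tau e^{-st}w(t)\,\mathrm dt\) shows that the value is \(O(e^{-s\tau})\). By Lemma 3, it is rational on \(\infty^-\), so it vanishes there. As \(\varepsilon\) was arbitrary, (ii) follows.

Under (ii), Lemma 3 gives a strictly proper rational solution \(r\). It is the Laplace transform of a Bohl solution with initial value \(z^0\). For large \(s\), its slack satisfies \(\hat y_j(s)=\sum_ky_j^{(k)}(0)s^{-k-1}\ge0\). So \(y_j\) vanishes identically, or its first nonzero Taylor coefficient is positive. This proves (iii), which implies (i). ∎

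## 4. MPC: stability and region of attraction

With the regularization available, the closed-loop analysis follows the usual argument (Mayne et al., 2000).

**Theorem 11.** *Let \(h\ge0\), let \(S\) be positive definite, and let \(0\le\beta<|s_0|\). The MPC scheme with the terminal ingredients (19) has the following properties.*

*(i) \(\mathbb X_{\rm f}\subseteq\mathbb X_T\subseteq\mathcal S_{\exp}\), and \(\mathbb X_{\rm f}\) has nonempty interior in \(\operatorname{span}\mathcal S\).*

*(ii) For \(z^0\in\mathbb X_T\), every optimization problem in the scheme has a unique solution. The closed-loop solution \(w\) is admissible, \(\mathcal J_\infty(w)\le V_T(z^0)\), and \(e^{\beta t}z(t)\to0\).*

*(iii) For every polytope \(\Delta\subseteq\mathbb X_T\), there is a constant \(C\) such that*
\[
\|z(t)\|\le Ce^{-\beta t}\|z^0\|\qquad(t\ge0,\ z^0\in\Delta).
\]

*Proof.* Let \(\mathfrak F_T\) be the set of admissible solutions with \(\mathcal J_\infty(w)<\infty\) and \(w(\cdot+T)\in\Xi\). Solutions can be concatenated wherever their states agree. So the MPC problem amounts to minimizing \(\mathcal J_\infty\) over the elements of \(\mathfrak F_T\) with the measured initial value.

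The set \(\mathfrak F_T\) is convex. By Lemma 8, it contains \(\Xi\), increases with \(T\), and is invariant under forward shifts. Assertion (i) now follows from Lemma 8 and Theorem 1.

For a solution with finite cost, both \(e^{\beta t}z\) and its derivative have \(\mathcal L^2\)-norm at most a constant times \(\mathcal J_\infty(w)^{1/2}\). Hence
\[
\sup_{t\ge0}e^{2\beta t}\|z(t)\|^2\le C_0\,\mathcal J_\infty(w),\qquad e^{\beta t}z(t)\to0. \tag{20}
\]
In particular, the elements of \(\mathfrak F_T\) with a given initial value form a closed convex subset of the weighted \(\mathcal L^2\)-space. If it is nonempty, it has a unique element \(\bar w\) of least norm.

The shift of \(\bar w\) by \(\delta\) is feasible at the next sampling time. Therefore
\[
e^{2\beta\delta}V_T(\bar z(\delta))\le V_T(\bar z(0))-\mathcal J_\delta(\bar w).
\]
Multiply the \(k\)-th such inequality by \(e^{2\beta k\delta}\) and sum over \(k\). Together with (20), this gives (ii).

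For (iii), we may assume \(0\in\Delta\). The convex function \(V_T\) is bounded on \(\Delta\). Since \(0\in\mathfrak F_T\), we have \(V_T(\theta z)\le\theta^2V_T(z)\) for \(\theta\in[0,1]\). As \(\Delta\) is a polytope, there is \(R>0\) such that \(Rz/\|z\|\in\Delta\) whenever \(z\in\Delta\) and \(0<\|z\|\le R\). Thus \(V_T(z)\le C_1\|z\|^2\) on \(\Delta\). Now use (ii) and (20). ∎

By (i), no controller can produce convergent admissible solutions from a set of initial values of larger dimension than \(\mathbb X_T\). The next result gives a condition under which the size is also essentially optimal.

**Theorem 12.** *In the setting of Theorem 11, suppose that every constraint in \(J^0\setminus J^*\) is removed in the first pass of Step 1. Then every compact subset of the relative interior of \(\mathcal S_{\exp}\) lies in a polytope contained in \(\mathbb X_T\) for all large \(T\).*

The hypothesis is void if \(h>0\). It also holds if \(P(0)\) has the normal rank of \(P\) and some steady state satisfies the active constraints strictly. Indeed, this steady state then extends continuously to kernel vectors of \(P(s)\) near \(s=0\).

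*Proof.* The set \(\mathbb X_\infty=\bigcup_T\mathbb X_T\) is convex and contains zero. Let \(\mathcal K\) be the cone it generates. Interiors are taken in \(\mathcal Z\).

For \(s\in[s_0,0)\), a small positive multiple of \(e^{st}g_0(s)\) is admissible and convergent. So the initial value \(z_s\) of \(e^{st}g_0(s)\) lies in \(\mathcal Z\). It depends continuously on \(s\). By hypothesis, (17) reduces to \(e^{s_0t}g_0(s_0)\), and Lemma 8 gives \(z_{s_0}\in\operatorname{int}\mathcal K\).

We use the following observation.

(∗) *Let \(z_s\in\operatorname{int}\mathcal K\). If an admissible, locally square integrable solution has state \(ae^{st}(z_s+o(1))\) with \(a>0\), then its initial value lies in \(\mathbb X_\infty\).*

Indeed, \(z_s\) is interior to a polytope with vertices in \(\mathcal K\), and all small positive multiples of this polytope lie in \(\mathbb X_\infty\). So the solution enters \(\mathbb X_\infty\), and concatenation proves (∗).

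By the choice of \(s_0\), a feedback for \((\widehat A,\widehat B)\) places all eigenvalues in \(\operatorname{Re}\lambda<s_0\). Let \(w_d\) be the resulting solution with initial value \(d\in\mathcal Z\). Then \(H_{J^*}w_d=0\), and \(\|w_d(t)\|\le Ce^{s't}\|d\|\) for some \(s'<s_0\).

For \(j\in J^0\setminus J^*\), we have \(H_jg_0(s)\ge1\) on \([s_0,0)\). Hence there is \(R>0\), independent of \(s\in[s_0,0)\), such that \(e^{st}g_0(s)+w_d(t)\) satisfies the active constraints whenever \(\|d\|<R\). A small positive multiple of it is admissible.

By (∗), if \(z_s\in\operatorname{int}\mathcal K\), then \(\mathcal K\) contains the open ball of radius \(R\) about \(z_s\). Starting at \(s_0\) and using uniform continuity on compact intervals, we conclude that \(z_s\in\operatorname{int}\mathcal K\) for all \(s\in[s_0,0)\).

Now let \(w\) be admissible with initial value \(z^0\) and \(e^{\varepsilon t}w\in\mathcal L^2\). As in (20), its state is \(O(e^{-\varepsilon t})\). Choose \(s\in[s_0,0)\) with \(s>-\varepsilon\), and \(a>0\) such that \(ae^{st}g_0(s)\) is admissible. For \(\theta\in(0,1)\), observation (∗) applies to
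\[
(1-\theta)w+\theta ae^{st}g_0(s).
\]
Letting \(\theta\downarrow0\) gives \(z^0\in\overline{\mathbb X_\infty}\).

Thus \(\mathbb X_\infty\subseteq\mathcal S_{\exp}\subseteq\overline{\mathbb X_\infty}\), and the two convex sets have the same relative interior. A compact subset of it lies in a polytope with vertices in \(\mathbb X_\infty\). These finitely many vertices belong to \(\mathbb X_T\) for all large \(T\). ∎

## 5. Examples

We first apply the algorithm to (3), with slack \((x_1,x_2,u)\). Nothing is removed above \(s=-1\). Put \(\varepsilon=s+1\).

For \(\vartheta=-1\), the constraints in (10) give \(\varepsilon x_1+x_2\le1\) and \(u\le1+\varepsilon\). Only the first slack has a pole, and it is simple. For the other two, the vector \(\mu=(-\varepsilon,1)\) satisfies the equation in (9) and is positive for all \(s<-1\). The algorithm returns \(J^*=\{2,3\}\), that is, the hidden equations \(x_2=u=0\).

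For \(\vartheta=1\), the optimal values in (10) have pole orders \(2\), \(1\) and \(0\). The first two constraints are removed with leading orders \(te^{-t}\) and \(e^{-t}\). The third is removed in the next Step 1, so \(J^*=\emptyset\).

The second example shows that Theorem 12 fails without its hypothesis, whichever semialgebraic terminal region is used. Consider
\[
\begin{gathered}
\dot x_1=-x_1-x_2,\quad\dot x_2=x_1-x_2,\quad\dot x_3=-x_3,\quad\dot x_4=-x_4,\quad\dot x_5=-x_5+x_4-u,\\
u\ge0,\qquad u\ge x_1-x_3,\qquad x_5\ge0.
\end{gathered} \tag{21}
\]
All constraints are removed at \(s=-1\), with pole orders \(1\), \(1\) and \(2\). Put \(a=(x_1^2+x_2^2)^{1/2}\). Inputs of the form \(u_0e^{-t}\) show that
\[
\mathbb X_{\rm f}\supseteq\{x\mid x_5\ge0,\ x_4\ge\max(0,a-x_3)\}.
\]
In particular, \(\mathcal Z=\mathbb R^5\).

**Proposition 13.** *For (21), no semialgebraic subset of \(\mathcal V\) can be reached from every interior point of \(\mathcal S_{\exp}\). In particular, none of \(\mathcal V\), \(\mathcal S\) and \(\mathcal S_{\exp}\) is semialgebraic.*

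*Proof.* Define the positively homogeneous function
\[
f(a,c)=\frac1{2\pi}\int_0^{2\pi}(a\cos t-c)_+\,\mathrm dt .
\]
Along a solution, \(e^tx_1(t)=a(0)\cos(t+\phi)\) for some \(\phi\), the functions \(e^tx_3\) and \(e^tx_4\) are constant, and \(D(e^tx_5)=x_4(0)-e^tu\).

Averaging over time shows that \(x_4\ge f(a,x_3)\) on \(\mathcal V\). Conversely, the input \(u=(x_1-x_3)_+\) shows that \(\mathcal S_{\exp}\) contains the open set
\[
\{x\mid x_4>f(a,x_3),\ x_5>2\pi f(a,x_3)\}.
\]

For \(a>0\), the pair \((x_3/a,\,x_4/a)\) is constant along solutions. Suppose that a semialgebraic set \(\mathbb Y\subseteq\mathcal V\) is reached from every interior point of \(\mathcal S_{\exp}\). The pairs arising from \(\mathbb Y\) form a semialgebraic set. It contains the strict epigraph of \(f(1,\cdot)\) and is contained in the epigraph. Taking the closure shows that \(f(1,\cdot)\) is semialgebraic. This is false, because
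\[
f(1,c)=\frac1\pi\Big(\sqrt{1-c^2}-c\arccos c\Big)\qquad(|c|<1).\qquad∎
\]

## 6. Conclusions and open problem

Every linear time-invariant DAE with polyhedral constraints and a feasible set point reduces to a stabilizable, strictly feasible ODE without losing a convergent admissible solution. The reduction is finite, and it provides terminal ingredients of maximal dimension.

By Proposition 13, a single semialgebraic terminal region cannot always give the largest region of attraction. It remains open whether a growing family of them can. This would follow if every point in the relative interior of \(\mathcal S\) had an admissible, exponentially decaying Bohl solution. Theorem 1 proves this for a nonempty relatively open subset of \(\mathcal S\).

## References

Anderson, B. D. O., & Moore, J. B. (1969). Linear system optimisation with prescribed degree of stability. *Proc. IEE, 116*, 2083–2087.

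Aubin, J.-P., Frankowska, H., & Olech, C. (1986). Controllability of convex processes. *SIAM J. Control Optim., 24*, 1192–1211.

Bell, P. C., Delvenne, J.-C., Jungers, R. M., & Blondel, V. D. (2010). The continuous Skolem–Pisot problem. *Theoret. Comput. Sci., 411*, 3625–3634.

Berger, T., & Trenn, S. (2012). The quasi-Kronecker form for matrix pencils. *SIAM J. Matrix Anal. Appl., 33*, 336–368.

Berger, T., & Van Dooren, P. (2015). Computing the regularization of a linear differential-algebraic system. *Syst. Control Lett., 86*, 48–53.

Borwein, J. M., & Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl., 83*, 495–530.

Brammer, R. F. (1972). Controllability in linear autonomous systems with positive controllers. *SIAM J. Control, 10*, 339–353.

Eising, J., & Camlibel, M. K. (2021). *A geometric approach to convex processes: From reachability to stabilizability.* arXiv:2106.05128.

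Heemels, W. P. M. H., & Camlibel, M. K. (2007). Controllability of linear systems with input and state constraints. *Proc. 46th IEEE Conf. Decision Control*, 536–541.

Heemels, W. P. M. H., Schumacher, J. M., & Weiland, S. (1999). The rational complementarity problem. *Linear Algebra Appl., 294*, 93–135.

Ilchmann, A., Witschel, J., & Worthmann, K. (2022). *Model predictive control for singular differential-algebraic equations.* arXiv:2202.03256.

Jeroslow, R. G. (1973). Asymptotic linear programming. *Oper. Res., 21*, 1128–1141.

Krupa, P., Limon, D., & Alamo, T. (2022). Harmonic based model predictive control for set-point tracking. *IEEE Trans. Autom. Control, 67*, 48–62.

Mayne, D. Q., Rawlings, J. B., Rao, C. V., & Scokaert, P. O. M. (2000). Constrained model predictive control: Stability and optimality. *Automatica, 36*, 789–814.

Muehlebach, M., & D'Andrea, R. (2016). Parametrized infinite-horizon model predictive control for linear time-invariant systems with input and state constraints. *Proc. American Control Conference.*

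Pannocchia, G., Wright, S. J., & Rawlings, J. B. (2003). Existence and computation of infinite horizon model predictive control with active steady-state input constraints. *IEEE Trans. Autom. Control, 48*, 1002–1006.

Petreczky, M., & Zhuk, S. (2017). Solutions of differential-algebraic equations as outputs of LTI systems: Application to LQ control problems. *Automatica, 84*, 166–173.

Rao, C. V., & Rawlings, J. B. (1999). Steady states and constraints in model predictive control. *AIChE J., 45*, 1266–1278.

Tiwari, A. (2004). Termination of linear programs. In *Computer Aided Verification*, LNCS 3114 (pp. 70–82). Springer.

Widder, D. V. (1941). *The Laplace transform.* Princeton University Press.
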